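\documentclass[10pt,a4paper]{article}

\usepackage[a4paper,margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Short Proof of the $5/4$ Bound for Graphic $s$--$t$ Path TSP\\
on Simple $2$-Connected Subcubic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G$ be a simple $2$-connected graph of maximum degree at most~$3$
with $n$ vertices, $n_2(G)$ of them of degree~$2$.  We show that any two
vertices of $G$ are joined by a spanning walk with at most
$\lfloor(5n+n_2(G))/4\rfloor-1$ edges.  One more edge can be saved if the
two vertices are distinct and at least one has degree~$2$.  Such walks
can be found in $O(n^2)$ time.

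This implies Hwang's bound for subcubic path TSP and removes its
exceptional case.  Hwang's proof is a reduction to the even-cover theorem
of Wigal, Yoo, and Yu.  Ours is a self-contained induction on three
inequalities, and it also proves their $5/4$ bound for tours.
\end{abstract}

\section{Introduction}\label{sec:intro}

Given a connected graph $G$ and two vertices $s,t$, the graphic $s$-$t$
\emph{path TSP} asks for a shortest walk from $s$ to $t$ that is
\emph{spanning}, that is, passes through all vertices.  We denote its
length by $\OPT(G,s,t)$.  We allow $s=t$, which is the tour problem.  A
graph is \emph{subcubic} if its degrees are at most~$3$.  We write $n$ for
the order of $G$ and $n_2(G)$ for its number of degree-$2$ vertices.

\paragraph*{Hwang's Theorem.}
Let $G$ be simple, $2$-connected, and subcubic.  Wigal, Yoo, and Yu
(WYY)~\cite{WYY} proved that $G$ has a tour of length at most
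$(5n+n_2(G))/4-1$.  Hwang~\cite[Thm.~1]{Hwang} obtained the same bound for
distinct terminals, with one exception.  If $s,t$ are non-adjacent
vertices of degree~$3$ and $n+n_2(G)\equiv2\pmod4$, that theorem allows an
extra edge, and whether the edge is needed is left
open~\cite[Sec.~5]{Hwang}.  For non-adjacent terminals that both have
degree~$2$, it saves an edge.

The proof in~\cite{Hwang} distinguishes four types of terminal pair and
reduces each to an edge-rooted theorem of WYY~\cite[Thm.~2.4]{WYY}; one
type also needs the equality case of that theorem.  Most of the difficulty
lies in the rooted theorem, whose induction carries structural
descriptions of the extremal and nearly extremal graphs.

\paragraph*{Our Result.}
We prove a stronger statement from first principles.

\begin{theorem}[Spanning walks between arbitrary terminals]\label{thm:main}
If $G$ is a simple $2$-connected subcubic graph with $n\ge3$ vertices,
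then for all $s,t\in V(G)$, equal or not,
\[
  \OPT(G,s,t)\le\Bigl\lfloor\tfrac{5n+n_2(G)}4\Bigr\rfloor-1 .
\]
If $s\ne t$ and at least one of $s,t$ has degree~$2$, then
$\OPT(G,s,t)\le\lfloor(5n+n_2(G))/4\rfloor-2$.
\end{theorem}

Theorem~\ref{thm:main} contains every case of Hwang's theorem and shows
that the extra edge is never needed.  For $s=t$ it is the WYY tour bound.
The proof uses neither result, and it needs no even covers, terminal
splitting, or analysis of equality cases.  It also yields a
quadratic-time algorithm (Corollary~\ref{cor:algo}).

\paragraph*{Related Work.}
On general graphs, Seb\H{o} and Vygen~\cite{SV} approximate graphic path
TSP within $3/2$, and Traub and Vygen~\cite{TV} within $1.497$.  On simple
$2$-connected subcubic graphs, M\"omke and Svensson~\cite{MS} find tours
of length at most $(4n-2)/3$.  Dvo\v{r}\'ak, Kr\'al', and Mohar~\cite{DKM}
proved the tour bound $(9n+2n_2(G))/7-1$ on this class and conjectured the
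one later established by WYY.  Wigal and Yoo~\cite{WY} recently refined
the WYY bound as part of a $17/13$-approximation for subcubic tours.

The work closest to ours is~\cite{WYY}, and we borrow several of its
ideas: reducing the graph at a degree-$2$ vertex, decomposing into chains
of blocks, adding normalised costs along a chain, and averaging two
complementary routes.  The inequalities (S1)--(S3) of
Theorem~\ref{thm:surplus} also have counterparts there.  In the language
of even covers, (S1) for two degree-$2$ terminals is the inequality in
\cite[Thm.~2.4~(T1)]{WYY}, (S2) corresponds to
\cite[Thm.~2.4~(T4)]{WYY}, and (S3) to \cite[Lem.~3.2]{WYY}, which WYY
derive from the structure of their extremal graphs.  Our contribution is
to show that these inequalities support an induction on their own, and
that the induction extends to terminals of degree~$3$.

\paragraph*{Proof Idea.}
Suppose that the walk starts at a vertex $a$ of degree~$2$.  Then $G-a$ is
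a chain of blocks, which the walk may enter from either end.  It
\emph{crosses} the blocks that come before its target and \emph{tours}
those that lie beyond.  Each inequality follows by adding up such walks
block by block.  By induction, a crossing and a tour of the same block
together stay within budget, and a crossing alone saves half an edge.  For
an arbitrary starting vertex $s$, we delete an edge at $s$ instead.  This
again leaves a chain, and we average over its two ends.

\section{Preliminaries}\label{sec:prelim}

Graphs are finite and simple.  A graph is $2$-connected if it is
connected, has at least three vertices, and has no cut vertex.  For a
connected graph $H$ and $u,v\in V(H)$, define the \emph{weight} and the
\emph{surplus} by
\[
  w(H):=2|V(H)|-\tfrac12|E(H)|,\qquad
  f_H(u,v):=\OPT(H,u,v)-w(H)+2 .
\]
The surplus is symmetric in $u,v$, and $f_H(u,u)$ does not depend on $u$.
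A one-vertex graph has surplus~$0$.  If $G$ is $2$-connected and subcubic,
then $2|E(G)|=3n-n_2(G)$, so
\[
  w(G)=\frac{5n+n_2(G)}4 .
\]

Following~\cite{WYY}, but omitting the end edges, we call a subcubic graph
an \emph{$x$-$y$ chain} if it consists of disjoint \emph{blocks}
$B_1,\dots,B_k$ and edges $y_ix_{i+1}$ for $1\le i<k$, where
$x_i,y_i\in V(B_i)$, $x_1=x$, and $y_k=y$.  Each $B_i$ must be either the
single vertex $x_i=y_i$ (a \emph{trivial} block), or a $2$-connected graph
in which $x_i$ and $y_i$ are distinct vertices of degree~$2$.  Read
backwards, an $x$-$y$ chain is a $y$-$x$ chain.

\begin{lemma}[Deletion leaves a chain]\label{lem:chain}
Let $H$ arise from a $2$-connected subcubic graph $G$ by deleting either
an edge $xy$ or a degree-$2$ vertex with neighbours $x,y$.  Then $H$ is an
$x$-$y$ chain.  Moreover, if a vertex $v$ with $\deg_G(v)=2$ lies in a
nontrivial block $B_i$, then $x_i,y_i,v$ are three distinct vertices of
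degree~$2$ in $B_i$.
\end{lemma}

\begin{proof}
Subdividing $xy$ reduces the first kind of deletion to the second, so
assume that a vertex was deleted.  The graph $H$ is connected, and each of
its bridges separates $x$ from $y$, since otherwise it would be a bridge
of $G$.  Hence the components left by removing all bridges of $H$ form a
sequence $B_1,\dots,B_k$, with $x_1:=x$ in $B_1$, $y_k:=y$ in $B_k$, and
consecutive components joined by bridges $y_ix_{i+1}$.

Each $B_i$ is bridgeless, so a cut vertex of $B_i$ would have degree at
least~$4$.  Thus $B_i$ is a single vertex or is $2$-connected.  In the
latter case, every vertex of $B_i$ has at least two edges in $B_i$ and
hence at most one other edge in $G$.  Two edges of $G$ leave $B_i$, one at
$x_i$ and one at $y_i$.  Therefore $x_i\ne y_i$, and both have degree~$2$
in $B_i$ and degree~$3$ in $G$.  The claim about $v$ follows.
\end{proof}

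\section{The Surplus Theorem}\label{sec:surplus}

We deduce Theorem~\ref{thm:main} from the following statement about walks
that start at a vertex of degree~$2$.

\begin{theorem}[Surplus inequalities]\label{thm:surplus}
Let $a$ be a vertex of degree~$2$ in a $2$-connected subcubic graph $G$.
Then
\begin{align}
  f_G(a,t)&\le0
    &&\text{for every vertex $t\ne a$,}\tag{S1}\label{S1}\\
  f_G(a,a)+f_G(a,b)&\le0
    &&\text{for every vertex $b\ne a$ of degree $2$,}\tag{S2}\label{S2}\\
  f_G(a,b)+f_G(a,c)&\le-1
    &&\text{for all distinct vertices $b,c\ne a$ of degree $2$.}
    \tag{S3}\label{S3}
\end{align}
\end{theorem}

\subsection{From a Chain to a Spanning Walk}

For a chain with blocks $B_1,\dots,B_k$, abbreviate $f_i:=f_{B_i}$ and put
\[
  p_i:=f_i(x_i,y_i)-\tfrac12,\qquad q_i:=f_i(x_i,x_i)+\tfrac12 .
\]
These are the costs of crossing and of touring $B_i$.  Neither changes
when the chain is reversed.

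\begin{lemma}[Walking along a chain]\label{lem:walk}
If $H$ is an $x$-$y$ chain and $t\in V(B_j)$, then
\begin{align}
  f_H(x,t)&\le\sum_{i<j}p_i+f_j(x_j,t)+\sum_{i>j}q_i,\label{eq:fwd}\\
  f_H(y,t)&\le\sum_{i<j}q_i+f_j(y_j,t)+\sum_{i>j}p_i.\label{eq:bwd}
\end{align}
\end{lemma}

\begin{proof}
Take a shortest spanning $x_i$-$y_i$ walk of each $B_i$ with $i<j$ and a
shortest spanning $x_j$-$t$ walk of $B_j$, and join them by the edges
between the blocks.  For $i=j+1,\dots,k$ in turn, insert a detour at a
visit to $y_{i-1}$: step to $x_i$, follow a shortest tour of $B_i$, and
step back.  The result is a spanning $x$-$t$ walk of $H$ that uses $j-1$
of the connecting edges once and the other $k-j$ twice.  Since
\[
  w(H)-2=\sum_{i=1}^k\bigl(w(B_i)-2\bigr)+\tfrac32(k-1),
\]
a connecting edge contributes $1-\frac32=-\frac12$ to the surplus if used
once and $2-\frac32=\frac12$ if used twice.  This gives~\eqref{eq:fwd},
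and reversing the chain gives~\eqref{eq:bwd}.
\end{proof}

\begin{lemma}[Averaging over the two ends]\label{lem:avg}
Let $H$ be an $x$-$y$ chain, and suppose that Theorem~\ref{thm:surplus}
holds for its nontrivial blocks.  Then
\begin{equation}\label{eq:pq}
  p_i\le-\tfrac12\quad\text{and}\quad p_i+q_i\le0\qquad\text{for all }i,
\end{equation}
and every $t\in V(B_j)$ satisfies
\begin{equation}\label{eq:avg}
  f_H(x,t)+f_H(y,t)\le f_j(x_j,t)+f_j(y_j,t)\le0 .
\end{equation}
\end{lemma}

\begin{proof}
A trivial block has $p_i=-\frac12$ and $q_i=\frac12$.  For a nontrivial
block, \eqref{eq:pq} restates \eqref{S1} and \eqref{S2} for the pair
$x_i,y_i$.  Adding \eqref{eq:fwd} and \eqref{eq:bwd} now gives the first
inequality in~\eqref{eq:avg}.  The second is clear if $B_j$ is trivial.
Otherwise it is \eqref{S2} when $t\in\{x_j,y_j\}$, and it follows from two
applications of \eqref{S1} when $t\notin\{x_j,y_j\}$.
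\end{proof}

\subsection{The Induction}

\begin{proof}[Proof of Theorem~\ref{thm:surplus}]
We use induction on $|V(G)|$.  Let $x,y$ be the neighbours of $a$.  By
Lemma~\ref{lem:chain}, $H:=G-a$ is an $x$-$y$ chain.  Its nontrivial
blocks, if it has any, satisfy the theorem by induction, so
Lemma~\ref{lem:avg} applies.  We may precede a walk of $H$ starting at $x$
or $y$ by the edge from $a$, and we may close an $x$-$y$ walk through $a$.
As $w(G)=w(H)+1$, this gives
\begin{equation}\label{eq:lift}
  f_G(a,t)\le\min\{f_H(x,t),\,f_H(y,t)\}\quad(t\ne a),
  \qquad f_G(a,a)\le f_H(x,y)+1 .
\end{equation}

\smallskip\noindent\emph{Inequality \eqref{S1}.}
Combine \eqref{eq:lift} with \eqref{eq:avg}.

\smallskip\noindent\emph{Inequality \eqref{S2}.}
Let $b\in V(B_j)$.  With $t=y$, inequality \eqref{eq:fwd} can be written
as $f_H(x,y)\le\sum_{i\ne j}p_i+f_j(x_j,y_j)$.  Add \eqref{eq:fwd} with
$t=b$, and use \eqref{eq:lift} and \eqref{eq:pq}:
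\begin{align*}
  f_G(a,a)+f_G(a,b)
  &\le1+\sum_{i<j}2p_i+f_j(x_j,y_j)+f_j(x_j,b)+\sum_{i>j}(p_i+q_i)\\
  &\le2-j+\bigl[f_j(x_j,y_j)+f_j(x_j,b)\bigr].
\end{align*}
If $B_j$ is nontrivial, the bracket is at most $-1$ by
Lemma~\ref{lem:chain} and \eqref{S3} for $B_j$.  If $B_j$ is trivial, the
bracket is~$0$.  In that case $k\ge2$ because $x\ne y$, so by reversing
the chain beforehand we may assume $j\ge2$.  Either way, the right-hand
side is at most~$0$.

\smallskip\noindent\emph{Inequality \eqref{S3}.}
Let $b\in V(B_h)$ and $c\in V(B_j)$, named so that $h\le j$.  If $h=j$,
the block is nontrivial, and by Lemma~\ref{lem:chain} the vertices
$x_j,y_j,b,c$ are distinct and have degree~$2$ in it.  By \eqref{eq:lift},
\eqref{eq:avg}, and \eqref{S3} for $B_j$,
\[
  2f_G(a,b)+2f_G(a,c)
  \le\bigl[f_j(x_j,b)+f_j(x_j,c)\bigr]+\bigl[f_j(y_j,b)+f_j(y_j,c)\bigr]
  \le-2 .
\]
If $h<j$, we approach $b$ from $y$ and $c$ from $x$, so that each walk
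crosses the block in which the other ends.  By \eqref{eq:lift} and
Lemma~\ref{lem:walk},
\[
  f_G(a,b)+f_G(a,c)
  \le\sum_{i<h\text{ or }i>j}(p_i+q_i)+\sum_{h<i<j}2p_i
   +\bigl[p_h+f_h(y_h,b)\bigr]+\bigl[p_j+f_j(x_j,c)\bigr].
\]
Both sums are at most $0$ by~\eqref{eq:pq}.  Also $f_h(y_h,b)\le0$: either
$B_h$ is trivial, or $b\ne y_h$ by Lemma~\ref{lem:chain} and \eqref{S1}
applies.  Likewise $f_j(x_j,c)\le0$.  So each bracket is at most
$-\frac12$, and \eqref{S3} follows.
\end{proof}

\subsection{Proof of the Main Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $s\ne t$ and one of them has degree~$2$, then \eqref{S1} says that
$\OPT(G,s,t)\le w(G)-2$.

For arbitrary $s,t$, choose a neighbour $y$ of $s$.  By
Lemma~\ref{lem:chain}, $H:=G-sy$ is an $s$-$y$ chain, and
$w(H)=w(G)+\frac12$.  By Theorem~\ref{thm:surplus} we may
apply~\eqref{eq:avg}, which gives
\[
  \OPT(H,s,t)+\OPT(H,y,t)\le2w(H)-4=2w(G)-3 .
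\]
Now $\OPT(G,s,t)$ is at most $\OPT(H,s,t)$.  It is also at most
$1+\OPT(H,y,t)$, since a walk may begin with the edge $sy$.  Averaging
yields $\OPT(G,s,t)\le w(G)-1$.  Finally, $w(G)=(5n+n_2(G))/4$ and walk
lengths are integers.
\end{proof}

\subsection{Algorithmic Form}

\begin{corollary}[Quadratic-time construction]\label{cor:algo}
For $G,s,t$ as in Theorem~\ref{thm:main}, a spanning $s$-$t$ walk within
the bounds of that theorem can be computed in $O(n^2)$ time.
\end{corollary}

\begin{proof}
We arrange the induction so that it makes only one recursive call per
block.  Say that a spanning walk of $H$ of length $\ell$ has surplus
$\ell-w(H)+2$.  Let $\mathsf{S1}(a,t)$, $\mathsf{S2}(a,b)$, and
$\mathsf{S3}(a,b,c)$ be the tasks of finding one or two spanning walks,
with the indicated ends, whose surpluses satisfy the corresponding
inequality.  The constructions behind \eqref{eq:fwd}, \eqref{eq:bwd},
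and~\eqref{eq:lift} do not need shortest walks, so we now let $f_i,p_i,q_i$
refer to the walks computed in $B_i$.  In a trivial block we always take
the walk of length~$0$ and make no call.

Consider the chain $G-a$.  To \emph{orient it towards $B_j$}, solve
$\mathsf{S2}(x_i,y_i)$ in every block other than $B_j$.  The quantities
$\sum_{i<j}p_i+\sum_{i>j}q_i$ and $\sum_{i<j}q_i+\sum_{i>j}p_i$ then have
sum at most~$0$.  Reverse the chain if necessary so that the first is at
most~$0$.  Every spanning walk of $B_j$ from $x_j$ now extends to a
spanning walk of $G$ from $a$ with the same last vertex and no larger
surplus.  We solve the three tasks as follows.
\begin{itemize}
\item $\mathsf{S1}(a,t)$ with $t\in V(B_j)$.  If $t\in\{x_j,y_j\}$, solve
  $\mathsf{S2}(x_i,y_i)$ in every block, build both walks of
  Lemma~\ref{lem:walk}, and extend the shorter one to $a$.  Otherwise
  orient the chain towards $B_j$ and solve $\mathsf{S1}(x_j,t)$ in $B_j$.
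\item $\mathsf{S2}(a,b)$ with $b\in V(B_j)$, where $j\ge2$ if $B_j$ is
  trivial.  Solve $\mathsf{S1}(x_i,y_i)$ for $i<j$,
  $\mathsf{S3}(x_j,y_j,b)$ in $B_j$, and $\mathsf{S2}(x_i,y_i)$ for $i>j$.
  These supply exactly the bounds used in the proof of~\eqref{S2}.
\item $\mathsf{S3}(a,b,c)$ with $b\in V(B_h)$, $c\in V(B_j)$, and
  $h\le j$.  If $h=j$, orient the chain towards $B_j$ and solve
  $\mathsf{S3}(x_j,b,c)$ in $B_j$.  If $h<j$, solve $\mathsf{S2}(x_i,y_i)$
  for $i<h$ and for $i>j$, and $\mathsf{S1}(x_i,y_i)$ for $h<i<j$.  Also
  solve $\mathsf{S3}(y_h,x_h,b)$ in $B_h$ and $\mathsf{S3}(x_j,y_j,c)$ in
  $B_j$.  In the last display of the proof of~\eqref{S3}, both sums are
  then at most $0$ and both brackets at most $-\frac12$.
\end{itemize}
The walks returned for a graph have total length at most twice its weight.
Hence finding the chain and assembling the walks takes linear time.  The
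graphs at any one depth of the recursion are disjoint, and the depth is at
most $n$, so each task takes $O(n^2)$ time.

The second bound of Theorem~\ref{thm:main} is one task $\mathsf{S1}$.  The
first needs the two walks of~\eqref{eq:avg} in the chain $G-sy$, and these
take at most two tasks per block.
\end{proof}

\subsection{Tightness of the Additive Constants}

Neither additive constant in Theorem~\ref{thm:main} can be improved on the
whole class.  For the second bound, take opposite vertices of a $4$-cycle.
A spanning walk between them has even length at least~$3$, so it has at
least $4=w(G)-2$ edges.

For the first bound, let $G$ consist of three internally disjoint $s$-$t$
paths, each with an interior vertex, and fix a spanning $s$-$t$ walk.
Along a path with $r$ interior vertices, all edge multiplicities have the
same parity, and at most one is zero.  The walk therefore makes at least
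$\min\{r+1,2r\}=r+1$ steps on that path, so $\OPT(G,s,t)\ge|E(G)|$.  With
$1,1,1$ interior vertices we have $|E(G)|=6$ and $w(G)=7$.  With $1,1,2$
we have $|E(G)|=7$ and $w(G)=17/2$.  Both graphs attain
$\lfloor w(G)\rfloor-1$, and the second belongs to the exceptional case
of~\cite{Hwang}.

\section{Consequences and Open Problems}

In a simple $2$-connected cubic graph, Theorem~\ref{thm:main} gives
$\OPT(G,s,t)\le\lfloor5n/4\rfloor-1$ for all $s,t$.
Hwang~\cite[Sec.~3.6]{Hwang} observed that the examples of~\cite{DKM}
provide infinitely many such graphs with $\OPT(G,s,t)\ge5n/4-3$ for
adjacent $s,t$.  The coefficient $5/4$ is therefore optimal, but we have
not determined the best additive constant for large cubic graphs.

Our induction makes no use of connectivity above two.  In particular, it
does not narrow the interval $[9/8,5/4]$ that Hwang~\cite[Thm.~3]{Hwang}
obtained for the asymptotic path Held--Karp gap of simple cubic
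$3$-edge-connected graphs.  It would be interesting to find a similarly
small system of inequalities that gives a coefficient below $5/4$ on that
class.

\end{document}
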